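# Prior-Free, Near-Bayes-Optimal Selection of the Best Iterative Learner under Ordered Gaussian Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty quantification (UQ) improves hyperparameter optimization in experiments, but it is not known how close it can bring a tuner to the best possible use of its budget. This paper answers the question for finding the best of $n$ randomly drawn candidates. Each candidate reports an estimate of its converged loss with a calibrated Gaussian error bar, and $T$ epochs reveal the loss exactly. The error bars may differ arbitrarily in size. We assume that they decay at least polynomially, keep their order up to a constant factor, and do not depend on the losses.

We give a scheme that knows nothing about the distribution of losses. If any adaptive policy, including the Bayes-optimal one, misses the best candidate with probability $e$ using $B$ epochs, the scheme misses it with probability at most $(1+\varepsilon)e+\eta$ using $O\big((B+n+T\ln\frac1\eta)\ln\frac1\eta\big)$ epochs. The hidden constant depends only on $\varepsilon$ and two regularity constants. For large pools, the factor $\ln\frac1\eta$ is necessary in our stronger benchmark, where the competing policy also knows the best loss. In contrast, methods that repeatedly keep the top-ranked candidates can need $\Omega(\sqrt n)$ times the optimal budget, even if they use UQ to decide how many to keep.

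## 1 Introduction

Hyperparameter optimization (HPO) for iterative learners saves time by stopping unpromising runs early. These decisions rest on uncertain estimates, and some candidates are much more uncertain than others.

Liu, Zhang, Guan and Shen [1] proposed to quantify this uncertainty during training and to let it guide both candidate selection and budget allocation. Their scheme gives substantial empirical gains over Successive Halving (SH) and related methods. Their analysis compares two sufficient budgets, and they note that this does not prove the UQ-guided method better. The underlying question remains: *given honest error bars and no other model of the candidates, how close can a tuner come to the optimal allocation?*

Unequal uncertainty makes this question difficult. A noisy candidate deserves patience, because it may turn out to be the best. It is also expensive to assess, and sometimes the right decision is to abandon it. Where the line falls depends on the distribution of losses, which the tuner does not know.

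This paper shows that error bars can replace that knowledge. In the model of Section 3.1, we prove three results.

- **A near-optimal scheme.** One prior-free scheme matches the error probability of every policy, up to a factor $1+\varepsilon$ and an additive $\eta$. The competing policy may know the loss distribution, the best loss and all future error bars. Once $B\ge n+T\ln(1/\eta)$, the budget overhead is $O(\ln(1/\eta))$. It does not grow with the number of candidates or the spread of their uncertainties (Theorem 1).
- **A matching lower bound.** For large pools, every scheme with this guarantee needs overhead $\Omega(\ln(1/\eta))$ (Theorem 3).
- **A polynomial separation.** On some problems our scheme succeeds with probability $0.98$ in $O(n)$ epochs. On the same problems, SH and its UQ-guided version SH+ from [1] need $\Omega(n^{3/2})$ epochs to succeed with probability $0.02$ (Theorem 4).

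## 2 Background and Related Work

**Early stopping.** Successive Rejects [2] and SH [3, 4] discard the candidates with the worst current estimates. Their guarantees lose logarithmic factors in $n$, as does the refined analysis in [5]. Such a loss is unavoidable for error exponents [6, 7]. Our bound avoids it by ignoring errors below $\eta$. Taking $\eta=1/\mathrm{poly}(n)$ gives an $O(\log n)$ overhead.

**Unequal noise.** Variance-aware identification has been studied at fixed confidence [8] and fixed budget [9, 10]. These bounds sum a variance term over all candidates, so a few very noisy candidates can make them vacuous. Our benchmark may abandon such candidates, and the scheme has to compete with that choice.

**Bayesian allocation.** Methods that start from a given prior include Bayesian elimination [11], optimal restart policies [12], budgeted bandits [13] and prior-guided SH [14]. Our scheme receives no prior.

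**Instance optimality.** For equal variances and fixed confidence, Chen and Li [15] conjectured an instance-wise complexity involving a gap entropy. This was recently settled [16, 17], and it is the closest precedent for a constant-factor guarantee. Its benchmark consists of algorithms that are correct on every instance. Ours consists of all policies with a given budget, and the variances are unequal.

**Borrowed ideas.** Our index is of the optimistic type used in UCB-E [2] and MOSS [18]. Allotting risk to a scale in proportion to its cost is the idea behind gap entropy [15]. Comparing each group of candidates with a neighboring harder group follows geometric grouping in bin packing [19].

## 3 Prior-Free UQ-Guided Hyperparameter Optimization

This section sets up the model and the benchmark, describes the scheme, and states its guarantees. Proofs are in Appendix B.

### 3.1 Uncertainty in Learning Curves

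There are $n$ candidates, and candidate $i$ has converged loss $\nu_i$. After epoch $t\ge1$ it reports an uncertainty $\sigma_i(t)$ and an estimate

$$\ell_i(t)=\nu_i+W_i\big(\sigma_i(t)^2\big). \tag{3.1}$$

The $W_i$ are independent standard Brownian motions, independent of the losses. Each $\sigma_i$ is a deterministic nonincreasing function. A complete run takes $T\ge2$ epochs, and $\sigma_i(t)=0$ for $t\ge T$.

Equation 3.1 says that the errors are centered Gaussian and that each report supersedes the earlier ones. Weighted least-squares extrapolation, used in [1], has this structure when its curve model and noise variances are correct.

Number the candidates from most to least uncertain after the first epoch, breaking ties by a fixed rule.

**Assumption 1.** There are an integer $\rho\ge2$ and a number $\kappa\ge1$ such that, for all $t\ge1$,

- (a) $\sigma_i(\rho t)\le\sigma_i(t)/2$ for every $i$;
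- (b) $\sigma_j(t)\le\kappa\,\sigma_i(t)$ whenever $i\le j$.

For example, let $\sigma_i(t)=s_it^{-\alpha}$ for $t<T$, with $\alpha>0$. The assumption holds with $\rho=\lceil2^{1/\alpha}\rceil$ and $\kappa=1$, however widely the scales $s_i$ vary.

### 3.2 The Benchmark

A *policy* allocates epochs one at a time. It may randomize, and it may pause and resume any candidate. It has *budget* $B$ if it never uses more than $B$ epochs, whatever it observes. Let $\tau_i$ be the number of epochs it gives to candidate $i$.

**Definition 1 (Instance and error).** An *instance* is a real number $y$ together with a distribution $G$ on $(y,\infty)$. A uniformly random candidate $I$ has loss $y$, and the others have independent losses from $G$. The *error* of a policy $\pi$ is

$$e(\pi)=\Pr(\tau_I<T).$$

A policy that completes $I$ identifies it by returning the best completed candidate. A policy that returns an unfinished candidate can finish it with $T$ more epochs, which changes our upper bound only in its constant.

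This definition covers random search. If the losses are drawn independently from an atomless distribution, then conditioning on their minimum gives an instance.

The competing policy may be chosen with knowledge of $y$, $G$ and all the functions $\sigma_i$. Our scheme knows $n$ and $T$, and sees each report only after paying for it.

### 3.3 The Scheme

The scheme has parameters $\varepsilon\in(0,1]$, $\eta\in(0,1/3]$ and an integer round budget $R$. It trains every candidate for one epoch and then runs several rounds. Appendix A gives pseudo-code.

#### 3.3.1 Discarding by Uncertainty

Each round makes a guess $d$ for $n$ times the optimal error. The guesses are

$$d_j=n\eta(1+\varepsilon)^j,\qquad j=0,\dots,J,\qquad J=\Big\lceil\frac{\ln(1/\eta)}{\ln(1+\varepsilon)}\Big\rceil .$$

In the round with guess $d$, candidate $i$ is *eligible* if $i\ge p_0:=\lceil(1+\varepsilon)d\rceil$. The more uncertain candidates sit out that round, whatever their estimates.

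#### 3.3.2 Allocation by Optimism

The checkpoints are $t_r=\min(\rho^r,T)$ for $r=0,\dots,m$, where $m$ is the least integer with $\rho^m\ge T$. Each round restarts its count of every candidate's progress at $u_i=1$. Epochs already run in earlier rounds are replayed from the record and are charged again.

Candidate $i$ is in *stage* $r$ when $t_r\le u_i<t_{r+1}$. Let $S_r$ count the epochs that the current round has spent in stage $r$. The *index* of a candidate in stage $r$ is

$$\ell_i(t_r)-\sigma_i(t_r)\,\zeta_i(S_r),\qquad \zeta_i(S)=\sqrt{2\ln_+\frac{i^2R}{\varepsilon d^2(S+1)}}, \tag{3.2}$$

where $\ln_+=\max(\ln,0)$. The next epoch goes to the unfinished eligible candidate with the smallest index. The round ends after $R$ epochs, or when all eligible candidates are finished.

For a fixed $S$, the index exceeds the true loss with probability at most

$$\varepsilon\Big(\frac di\Big)^2\frac{S+1}{R}.$$

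The scheme therefore accepts more risk on candidates that are expensive to assess and in stages that consume much of the budget.

### 3.4 Theoretical Analysis

**Theorem 1.** Suppose Assumption 1 holds. There is a constant $C_0=C_0(\varepsilon,\rho,\kappa)$ such that, whenever

$$R\ge C_0\big(B+n+T\ln(1/\eta)\big),$$

the following holds for every instance and every policy $\pi$ with budget $B$:

$$e(\text{scheme})\le(1+7\varepsilon)\,e(\pi)+5\eta .$$

The scheme never uses more than $n+4\varepsilon^{-1}R\ln(1/\eta)$ epochs.

Rescaling $\varepsilon$ and $\eta$ gives the form stated in the abstract.

The theorem extends to pools that mix several kinds of learner, such as different optimizers. Across kinds, uncertainty may be related to quality, and the uncertainty curves may cross freely.

**Corollary 2.** Suppose the pool is divided into $K$ known groups, each satisfying Assumption 1. Let all losses be independent, with a common atomless distribution within each group. Run the scheme separately in each group, with $R$ as in Theorem 1. Then the error bound of Theorem 1 holds for finding the overall best candidate, against every policy with budget $B$. The cost is at most $n+4K\varepsilon^{-1}R\ln(1/\eta)$.

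For $K=1$, one scheme thus competes with the Bayes-optimal policy of every atomless i.i.d. prior.

The overhead in Theorem 1 has the right order, even for errors that decay as $t^{-1/2}$.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For every $\eta\le1/16$ there are arbitrarily large $n$, a horizon $T$, a budget $B\ge n+T\ln(1/\eta)$ and uncertainties $\sigma_i(t)=s_i/\sqrt t$ for $t<T$, such that the following holds. If a policy $\pi'$ satisfies

$$e(\pi')\le2e(\pi)+\eta$$

for every instance and every policy $\pi$ with budget $B$, then its budget is at least $cB\ln(1/\eta)$.

## 4 Comparison with Rank-Based Discarding

A *rank-based method* starts with all candidates and trains the surviving ones in lockstep. After any epoch it may discard some, but it never discards a candidate while keeping one with a strictly larger current estimate. The number kept may depend on anything, including the uncertainties and the loss distribution.

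SH, Successive Rejects and SH+ are rank-based when run on the reports (3.1).

**Theorem 4.** Let $T=n\ge4$ and $1\le N<n$, and let the losses be independent and uniform on $[0,1]$. There are uncertainties satisfying Assumption 1 with $\rho=4$ and $\kappa=1$ such that:

1. some policy with budget $2n$ has error at most $N/n$;
2. every rank-based method with budget less than $N\sqrt n/8$ succeeds with probability at most $N/n+16\sqrt n/N$.

**Example 5.** Take $N=\lceil n/100\rceil$ and $n$ large. By Corollary 2 with small fixed $\varepsilon$ and $\eta$, our scheme succeeds with probability at least $0.98$ in $O(n)$ epochs. A rank-based method with fewer than $n^{3/2}/800$ epochs succeeds with probability below $0.02$.

In this example, noisy candidates lead the ranking by luck for long periods. A rank-based method must pay for all of them in order to keep the best candidate. No choice of how many to keep avoids this cost, so uncertainty must also affect *which* candidates are kept.

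## 5 Conclusion

Under Assumption 1, calibrated error bars let a tuner approach the Bayes-optimal probability of finding the best candidate without knowing the prior. For $B\ge n+T\ln(1/\eta)$, the overhead is $O(\ln(1/\eta))$. This order is optimal against policies that know the instance, whereas rank-based discarding can lose a polynomial factor.

The results have limits. They concern the probability of finding the best candidate and do not give a comparison of expected regret. They assume correct Gaussian error bars, and arbitrary crossing of uncertainty curves is covered only between known groups. The benchmark cannot use hyperparameter features beyond group membership. Finally, our constant $C_0$ is large, and we make no empirical claim.

## References

[1] J. Liu, F. Zhang, J. Guan, X. Shen. UQ-guided hyperparameter optimization for iterative learners. *NeurIPS*, 2024.

[2] J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.

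[3] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

[4] K. Jamieson, A. Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. *AISTATS*, 2016.

[5] Y. Zhao, C. Stephens, C. Szepesvári, K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. *ICML*, 2023.

[6] A. Carpentier, A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.

[7] M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

[8] P. Lu, C. Tao, X. Zhang. Variance-dependent best arm identification. arXiv:2106.10417, 2021.

[9] A. Lalitha, K. Kalantari, Y. Ma, A. Deoras, B. Kveton. Fixed-budget best-arm identification with heterogeneous reward variances. arXiv:2306.07549, 2023.

[10] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.

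[11] A. Atsidakou, S. Katariya, S. Sanghavi, B. Kveton. Bayesian fixed-budget best-arm identification. arXiv:2211.08572, 2022.

[12] M. Streeter. Bayes optimal early stopping policies for black-box optimization. arXiv:1902.08285, 2019.

[13] S. Guha. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156, 2026.

[14] L. Hennig, J. Brandt, L. Fehring, B. Hammer, M. Lindauer, M. Wever. Provably reduced sample cost in prior-guided hyperparameter optimization. arXiv:2606.04866, 2026.

[15] L. Chen, J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *COLT*, 2016.

[16] P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[17] J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

[18] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

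[19] N. Karmarkar, R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*, 1982.

[20] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Chapter XII. Wiley, 1971.

## A Method Details

**Algorithm 1: Prior-free UQ-guided HPO**

**Input:** $n$ candidates, horizon $T$, checkpoint ratio $\rho$, parameters $\varepsilon,\eta,R$.

1. Train each candidate for one epoch. Number the candidates by decreasing $\sigma_i(1)$.
2. For $d=d_0,\dots,d_J$:
   - Set $u_i=1$ for all $i\ge\lceil(1+\varepsilon)d\rceil$, and set every $S_r=0$.
   - While $\sum_rS_r<R$ and some eligible candidate has $u_i<T$:
     - Choose such a candidate $i$ with the smallest index (3.2), and let $r$ be its stage.
     - Increase $u_i$ and $S_r$ by one. Run epoch $u_i$ of candidate $i$ unless it is already recorded.
3. Return the completed candidate with the smallest loss, if there is one.

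## B Proofs

The proof of Theorem 1 has two parts. Lemma 1 extracts from any policy a set of loss gaps on which it must spend heavily. Lemma 2 shows that a round with a suitable guess needs only a constant multiple of that spending.

Fix an instance $(y,G)$. Write $X$ for a random gap $\nu-y$ with $\nu\sim G$. The *null law* gives all $n$ candidates independent losses from $G$. A policy with budget $B$ satisfies

$$\sum_i\mathbb E_{\rm null}\,\tau_i\le B. \tag{B.1}$$

Let $f_i=\Pr(\tau_i<T\mid I=i)$, so that $\sum_if_i=n\,e(\pi)$. Since $\sigma_i$ vanishes from $T$ on, Assumption 1(a) gives $\sigma_i(t_{r+1})\le\sigma_i(t_r)/2$ for all $r<m$.

### B.1 What Every Policy Must Spend

**Lemma 1.** Let $V\subseteq\{1,\dots,p\}$ be nonempty, where $p\le n$, and put $\bar\sigma(t)=\min_{i\le p}\sigma_i(t)$. Suppose that

$$\frac1{|V|}\sum_{i\in V}f_i\le\varphi,\qquad 0<\varphi\le1-\frac\varepsilon2 .$$

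Then there are $b_0,\dots,b_m>0$ with $\sum_rb_r\le4\varphi$ and the following property. Define

$$z_r=\sqrt{\ln\Big(1+\frac{\varepsilon^2}{32b_r}\Big)},\qquad w_r=z_r\bar\sigma(t_r),\qquad t(x)=\max\{t_r:x\le w_r\},$$

with $t(x)=0$ if the set is empty. Then

$$\sum_{i\in V}\mathbb E_{\rm null}\,\tau_i\ge\frac\varepsilon4\,|V|\;\mathbb E\,t(X).$$

*Proof.* Under $Q_x$, choose $i$ uniformly from $V$, give it loss $y+x$, and draw the other losses independently from $G$. With $t_{-1}=0$, put

$$D_k=\{t_{k-1}\le\tau_i<t_k\},\qquad a_k=Q_0(D_k),\qquad k=0,\dots,m.$$

Then $\sum_ka_k\le\varphi$. Define

$$b_r=\varphi2^{-r}+\sum_{k\le r}2^{k-r}a_k .$$

These numbers are positive and sum to at most $4\varphi$.

Fix $r$, a gap $0<x\le w_r$, and $k\le r$. Then $\bar\sigma(t_k)\ge2^{r-k}\bar\sigma(t_r)>0$.

The event $D_k$ is determined by $i$, the policy's randomness, the other candidates' curves, and the reports of $i$ up to epoch $t_k$. Let $\Lambda$ be the likelihood ratio of $Q_x$ to $Q_0$ on these data. For $t\le t_k$, the differences $\ell_i(t)-\ell_i(t_k)$ are independent of $\ell_i(t_k)$ given $i$, and their law does not depend on $x$. Given $i$, therefore, $\Lambda$ is the likelihood ratio of a shift by $x$ in one Gaussian variable of variance $\sigma_i(t_k)^2$. Hence

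$$\mathbb E_{Q_0}(\Lambda-1)^2\le e^{x^2/\bar\sigma(t_k)^2}-1\le e^{4^{k-r}z_r^2}-1\le4^{k-r}\frac{\varepsilon^2}{32b_r},$$

where the last step uses convexity of the exponential. By Cauchy–Schwarz,

$$Q_x(D_k)\le a_k+2^{k-r}\sqrt{a_k}\,\frac{\varepsilon}{\sqrt{32b_r}} .$$

A second application gives $\sum_{k\le r}2^{k-r}\sqrt{a_k}\le\sqrt{2b_r}$. Summing over $k\le r$,

$$Q_x(\tau_i<t_r)\le\varphi+\frac\varepsilon4\le1-\frac\varepsilon4 .$$

It follows that $\mathbb E_{Q_x}\tau_i\ge\varepsilon\,t(x)/4$ for every $x>0$. Averaging $Q_x$ over the law of $X$ gives the null law with an independent uniform $i\in V$, which proves the lemma. ∎

### B.2 Analysis of One Round

Define

$$h=\Big\lceil\log_2\frac{256\kappa}{\varepsilon^2}\Big\rceil,\qquad C_1=\rho^{h+2}\Big(1+\sum_{j\ge1}\rho^je^{-8\cdot4^j}\Big),\qquad\mu=C_1\Big(n+\frac{8B}\varepsilon\Big).$$

**Lemma 2.** Let $\pi$ have budget $B$, and let $d>0$ satisfy $d\ge n\,e(\pi)$. If $R\ge3\mu+3T+2T\ln(1/\eta)$, the round with guess $d$ fails to complete $I$ with probability at most $(1+3\varepsilon)d/n+\eta$.

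*Proof.* We have $p_0-1<(1+\varepsilon)d$. The claim is therefore trivial if $p_0>n$, so assume $p_0\le n$.

**Step 1: pair each group with a noisier group.** For each $l\ge0$ with $p_l:=2^lp_0\le n$, let

$$K_l=\{i\le n:p_l\le i<2p_l\}.$$

These sets partition the eligible candidates. Let $V_0=\{1,\dots,p_0\}$, and let $V_l=\{p_{l-1}+1,\dots,p_l\}$ for $l\ge1$. The sets $V_l$ are disjoint, and

$$|V_l|\ge p_0,\qquad|V_l|\ge p_l/2\ge|K_l|/2 .$$

Put $\varphi_l=d/|V_l|$. The average of $f_i$ over $V_l$ is at most $\varphi_l$. Also,

$$\varphi_l\le\frac1{1+\varepsilon}\le1-\frac\varepsilon2,\qquad\sum_l\varphi_l\le3,\qquad\frac id\le\frac4{\varphi_l}\quad(i\in K_l). \tag{B.2}$$

Apply Lemma 1 with $(V,p,\varphi)=(V_l,p_l,\varphi_l)$. Call the resulting objects $\bar\sigma_l$, $b_{l,k}$, $z_{l,k}$, $w_{l,k}$ and $t^{(l)}(x)$. By (B.1),

$$\sum_l|K_l|\;\mathbb E\,t^{(l)}(X)\le8B/\varepsilon . \tag{B.3}$$

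Since $b_{l,k}\le4\varphi_l\le4$, we have $z_{l,k}^2\ge\ln(1+\varepsilon^2/128)$, and so

$$z_{l,k}\ge\varepsilon/16. \tag{B.4}$$

For $i\in K_l$ and $0\le k\le r\le m$, Assumption 1 gives

$$\sigma_i(t_r)\le\kappa\,2^{k-r}\bar\sigma_l(t_k). \tag{B.5}$$

**Step 2: spending narrows the optimism.** For $r<m$, define

$$A_r=\frac R{64}\sum_lb_{l,r-h}\quad(r\ge h),\qquad A_r=0\quad(r<h).$$

By (B.2), $\sum_rA_r\le R/4$. We claim that

$$\sigma_i(t_r)\,\zeta_i(S)\le\tfrac12w_{l,r-h}\qquad\text{if }i\in K_l,\ r\ge h,\ S+1\ge A_r. \tag{B.6}$$

Write $b=b_{l,r-h}$ and $z=z_{l,r-h}$. Using (B.2), then $\varphi_l\ge b/4$, and then $1/b\le32e^{z^2}/\varepsilon^2$, we get

$$\frac{i^2R}{\varepsilon d^2(S+1)}\le\frac{16\cdot64}{\varepsilon\varphi_l^2b}\le\frac{2^{14}}{\varepsilon b^3}\le\frac{2^{29}}{\varepsilon^7}e^{3z^2}.$$

Since $\ln(2^{29}\varepsilon^{-7})\le21/\varepsilon$, inequality (B.4) gives

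$$\zeta_i(S)^2\le\frac{42}\varepsilon+6z^2\le\Big(\frac{128z}{\varepsilon^2}\Big)^2 .$$

By (B.5) and the choice of $h$, we also have $\sigma_i(t_r)\le(\varepsilon^2/256)\,\bar\sigma_l(t_{r-h})$. Together these bounds prove (B.6).

**Step 3: bound the competitors' demand.** Construct the instance in two steps. First draw all $n$ curves under the null law. Then choose $I$ and replace its curve by one with loss $y$ and a fresh Brownian motion $W^*$.

Using the null curves, define for $i\in K_l$ and $r<m$

$$Y_{i,r}=(t_{r+1}-t_r)\,\mathbf 1\big\{r<h\ \text{ or }\ \ell_i(t_r)-y\le\tfrac12w_{l,r-h}\big\}.$$

Let $Y_i=\sum_rY_{i,r}$ and $Y=\sum_{i\ge p_0}Y_i$. The $Y_i$ are independent and lie in $[0,T]$. The whole array is independent of $(I,W^*)$.

Condition on the gap $x>0$ of a candidate $i\in K_l$. Let $k$ be the largest integer with $x\le w_{l,k}$, or $k=-1$ if there is none. The stages $r\le k+h$ contribute at most $\rho^{k+h+1}$ to $Y_i$.

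Consider a stage $r=k+h+j<m$ with $j\ge1$. Here $w_{l,r-h}<x$, so $Y_{i,r}>0$ requires the noise at $t_r$ to be at most $-x/2$. By (B.4),

$$x>w_{l,k+1}\ge(\varepsilon/16)\,\bar\sigma_l(t_{k+1}).$$

Then (B.5) gives

$$\sigma_i(t_r)\le\frac{\varepsilon^2}{256}\,2^{1-j}\,\frac{16x}\varepsilon\le\frac{2^{-j}x}8 .$$

The Gaussian tail bound yields $\Pr(Y_{i,r}>0\mid x)\le e^{-8\cdot4^j}$. This stage has at most $\rho^{k+h+j+1}$ epochs. Since $\rho^k\le\rho\,(1+t^{(l)}(x))$, we obtain

$$\mathbb E[Y_i\mid x]\le C_1\big(1+t^{(l)}(x)\big).$$

By (B.3), $\mathbb EY\le\mu$.

For $v\in[0,1]$ we have $e^v\le1+2v$, so $\mathbb Ee^{Y/T}\le e^{2\mu/T}$. Markov's inequality gives

$$\Pr\big(Y>2\mu+T\ln(1/\eta)\big)\le\eta. \tag{B.7}$$

**Step 4: follow the round.** Call an epoch *low* if it goes to a candidate whose index is at most $y$. As long as all epochs have been low,

$$S_r\le\bar S_r:=A_r+\sum_{i\ge p_0}Y_{i,r}+(t_{r+1}-t_r). \tag{B.8}$$

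To see this, split the epochs of stage $r$ into three kinds.

- At most $A_r$ are allocated while $S_r+1<A_r$.
- Candidate $I$ receives at most $t_{r+1}-t_r$.
- If a competitor $i$ receives a low epoch when $S_r+1\ge A_r$, then $Y_{i,r}=t_{r+1}-t_r$. This follows from (B.6) if $r\ge h$, and from the definition if $r<h$. So $Y_{i,r}$ covers all of its epochs in that stage.

Now consider three events:

- $E_1$: $I\ge p_0$.
- $E_2$: $Y\le2\mu+T\ln(1/\eta)$.
- $E_3$: $W^*(\sigma_I(t_r)^2)\le\sigma_I(t_r)\,\zeta_I(\bar S_r)$ for all $r<m$.

Suppose that all three hold. If all earlier epochs were low and $I$ is unfinished, then the index of $I$ is at most $y$. This uses (B.8), $E_3$, and the fact that $\zeta_I$ is nonincreasing. The next epoch is then low as well, so by induction all epochs are low until $I$ finishes. Their number is at most

$$\sum_r\bar S_r\le R/4+Y+T-1<R .$$

Thus the round cannot exhaust its budget before completing $I$.

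It remains to bound the probabilities. We have $\Pr(E_1^c)\le(1+\varepsilon)d/n$, and $\Pr(E_2^c)\le\eta$ by (B.7). Since $m\le T$,

$$\mathbb E\sum_r(\bar S_r+1)\le R/4+\mu+2T\le R.$$

The $\bar S_r$ are independent of $(I,W^*)$. The Gaussian tail bound and (3.2) therefore give

$$\Pr(E_1\cap E_3^c)\le\frac1n\sum_{i\ge p_0}\frac{\varepsilon d^2}{i^2}\cdot\frac{\mathbb E\sum_r(\bar S_r+1)}R\le\frac{2\varepsilon d^2}{np_0}\le\frac{2\varepsilon d}n .$$

Adding the three bounds proves the lemma. ∎

### B.3 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Take $C_0=24C_1/\varepsilon$. Since $\ln(1/\eta)\ge1$, the condition on $R$ implies the one in Lemma 2.

Because $d_J\ge n$, there is a least $j$ with $d_j\ge n\,e(\pi)$. It satisfies $d_j/n\le\max\{\eta,(1+\varepsilon)e(\pi)\}$. The decisions in this round depend only on the curves, and not on the other rounds. By Lemma 2,

$$e(\text{scheme})\le(1+3\varepsilon)\big((1+\varepsilon)e(\pi)+\eta\big)+\eta\le(1+7\varepsilon)e(\pi)+5\eta .$$

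The scheme uses at most $n+(J+1)R$ epochs. Since $\ln(1+\varepsilon)\ge\varepsilon/2$, we have $J+1\le4\varepsilon^{-1}\ln(1/\eta)$. ∎

*Proof of Corollary 2.* Condition on the smallest loss $y$ and on the group containing it. Within that group, the best candidate is uniformly located. The other losses are independent draws from the group's distribution conditioned on $(y,\infty)$. The group is therefore an instance.

Under this conditioning, the other groups' curves are independent of this instance. Treating them as internal randomness makes $\pi$ a policy with budget $B$ on the group. Apply Theorem 1 and average over the conditioning. The cost bound follows by summing over groups. ∎

### B.4 Proof of Theorem 3

**Construction.** Let $L=\lfloor\log_{16}(1/\eta)\rfloor\ge1$, and let $n$ be a large multiple of $16^L$. Set $T=n$ and $B=\lceil160\,n\ln(1/\eta)\rceil$.

Put $q_l=16^{l-L}$. Group $0$ consists of the first $q_0n$ candidates. For $1\le l\le L$, group $l$ consists of the next $n_l=15q_{l-1}n$ candidates. In group $l$, let $\sigma_i(t)=M^{-l}/\sqrt t$ for $t<T$, where $M$ will be large.

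For $1\le l\le L$, define

$$v_l=\Big\lfloor\frac B{160n_l}\Big\rfloor,\qquad\Delta_l=\frac{6M^{-l}}{\sqrt{v_l}} .$$

Then $v_l\ge1$ and $n_lv_l\ge B/320$. For large $n$, we also have $v_l<T$. Instance $l$ has $y=-\Delta_l$, with $G$ the point mass at $0$. All $L$ instances have the same null law.

**A good policy for instance $l$.** The policy ignores the groups below $l$. It gives one epoch to each candidate in the groups above $l$, and completes the first of them, if any, whose report is below $-\Delta_l/2$. It then takes the members of group $l$ in turn. Each is trained for $v_l$ epochs, and then for as long as its report is at most $-\Delta_l/2$. The policy stops if it reaches its budget $B$.

If $I$ is in a group above $l$, the conditional error tends to zero as $M\to\infty$.

Suppose $I$ is in group $l$, and let $\Phi$ be the standard normal distribution function. By the reflection principle, the stopping rule rejects $I$ with probability at most $2\Phi(-3)<1/100$. A competitor in the group uses, in expectation, at most

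$$v_l+\sum_{t\ge1}e^{-9t/(2v_l)}\le2v_l$$

epochs. By Markov's inequality, these competitors together use more than $B/2$ epochs with probability at most $1/40$. All other spending is at most $n+2T\le B/2$.

For large $M$, the policy's error is therefore at most

$$q_{l-1}+15q_{l-1}\Big(\frac1{100}+\frac1{40}\Big)+o(1)\le2q_{l-1}.$$

**The cost of serving all instances.** Since $\eta\le q_0$, the policy $\pi'$ has error at most $5q_{l-1}$ on instance $l$. Conditional on $I$ lying in group $l$, it thus completes $I$ with probability at least $2/3$.

For $i$ in group $l$, the event $\{\tau_i\ge\lceil v_l/100\rceil\}$ depends on that candidate's curve only through epochs $t\le v_l/100$. Changing its loss from $-\Delta_l$ to $0$ shifts the last of these reports, if there is one, by at most $0.6$ standard deviations. As in Lemma 1, that report is sufficient. The probability of the event therefore changes by at most $0.6/\sqrt{2\pi}<1/4$.

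Under the null law, these events have average probability above $1/3$ over group $l$. Hence $\pi'$ spends at least $n_lv_l/300\ge B/96000$ expected epochs on that group. The groups are disjoint, so its budget is at least $LB/96000$. Finally, $L\ge\ln(1/\eta)/(2\ln16)$. ∎

### B.5 Proof of Theorem 4

Give the first $N$ candidates $\sigma_i(t)=M/\sqrt t$ for $t<T$, and call them noisy. Give the others $\sigma_i\equiv0$. Assumption 1 holds with $\rho=4$ and $\kappa=1$.

One policy trains each candidate for one epoch and completes the best noiseless one. It uses at most $2n$ epochs and fails only if the best candidate is noisy. This proves the first claim.

For a noisy candidate, Brownian time inversion shows that $Z_i(t)=t\,W_i(M^2/t)/M$ is a standard Gaussian random walk. Its report at $t<T$ is $\nu_i+MZ_i(t)/t$, which is negative if $Z_i(t)<-t/M$. Define

$$H_i=\#\big\{t\in\{1,\dots,n-1\}:Z_i(s)<-s/M\text{ for all }1\le s\le t\big\}.$$

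The Sparre Andersen theorem [20] states that a random walk with continuous symmetric increments is negative at all of its first $t$ steps with probability $\binom{2t}t4^{-t}$. This is at least $1/(2\sqrt t)$. For large $M$, the event counted at time $t$ therefore has probability at least $1/(3\sqrt t)$, for every $t<n$. It follows that

$$\mathbb EH_i\ge\frac{n-1}{3\sqrt n}\ge\frac{\sqrt n}4 .$$

Let $H=\sum_{i\le N}H_i$. The summands are independent and lie in $[0,n]$, so $\operatorname{Var}H\le n\,\mathbb EH$. By Chebyshev's inequality,

$$\Pr\big(H<N\sqrt n/8\big)\le\frac{4n}{\mathbb EH}\le\frac{16\sqrt n}N .$$

Suppose the best candidate is noiseless and a rank-based method completes it. Its report is always nonnegative, so the method cannot discard a candidate whose current report is negative. Each noisy candidate $i$ then receives at least $H_i$ epochs.

With a budget below $N\sqrt n/8$, success therefore requires either a noisy best candidate or $H<N\sqrt n/8$. These events have total probability at most $N/n+16\sqrt n/N$. ∎
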